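\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{On the Price of Parallel Updates\\ in Approximate Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing (AMP) can diverge when the measurement matrix has
non-zero mean. Sequential updates have been observed to help, but they give up
matrix--vector multiplication. We prove that in general this loss cannot be
avoided. We consider noisy compressed sensing at a fixed measurement rate, with
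an iid symmetric sub-Gaussian signal of size $N$. The matrix has independent
Gaussian entries whose unknown means may differ from entry to entry and are
smaller than the standard deviation by a factor $\log N$. For every
$\beta<1/3$ there is a distribution of means for which no algorithm using
$N^\beta$ matrix--vector products asymptotically beats the zero estimate. For
every $\beta>1/3$ and all such means, $N^\beta$ exact products reach the error
of zero-mean Bayesian AMP to any fixed accuracy. A variant of AMP built on
random sequential updates does so in a constant number of sweeps. We also find
the exact exponent for non-trivial estimation when the means are polynomially
smaller.
\end{abstract}

\section{Introduction}

Approximate message passing \cite{DMM} estimates a signal $s\in\R^N$ from $M$
noisy linear measurements
\begin{equation}
y=Fs+\xi .
\end{equation}
For Gaussian $F$ with iid entries of zero mean, its error is given exactly by
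state evolution \cite{BM}, and no first order method does better in the same
fixed number of iterations \cite{CMW}. In its scalar-variance form, AMP uses
$F$ only through matrix--vector products.

Caltagirone, Zdeborov\'a and Krzakala \cite{CZK} showed how fragile this is. A
common mean $\gamma/N$, added to entries of variance $1/N$, destabilizes the
iteration once $\gamma$ exceeds a constant. They observed numerically that
random sequential updates restore convergence, which led to the swept AMP of
\cite{SwAMP}. They also pointed out the drawback: a sequential algorithm needs
the individual columns of $F$. Much later work has therefore sought robustness
within the parallel framework, by damping \cite{RSFS}, mean removal and
adaptive damping \cite{Vila}, inner linear solves \cite{VAMP}, or long memory
\cite{MAMP}. The dynamical mean-field analysis of \cite{CLO} even found, in its
setting, a stability boundary that does not depend on the schedule.

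The goal of this paper is to decide whether a sufficiently clever parallel
algorithm can be as robust as a sequential one at comparable cost. A common
mean is easy to subtract, so we let every entry have its own:
\begin{equation}\label{model}
F=G+L,\qquad G_{\mu i}\overset{\rm iid}{\sim}\cN(0,1/N),\qquad
L\in\cL(\gamma)=\{L:\ |L_{\mu i}|\le\gamma/N\text{ for all }\mu,i\}.
\end{equation}
Throughout, $M/N\to\alpha\in(0,\infty)$ and $\xi\sim\cN(0,\Delta I)$ with
$\Delta>0$ fixed. The $s_i$ are iid from a fixed symmetric sub-Gaussian law $P$
of variance $\rho>0$, for instance the Gauss--Bernoulli law of \cite{CZK}. The
objects $G,L,s,\xi$ are independent. The algorithm knows $P,\Delta,\gamma$ but
not $L$. When $\gamma=o(\sqrt N)$, every mean is negligible compared with the
standard deviation.

The answer is negative. For $\gamma=\sqrt N/\log N$, a suitable sequential
algorithm approaches the zero-mean AMP error in a constant number of sweeps. For
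the worst means, every algorithm based on matrix--vector products needs
$N^{1/3-o(1)}$ of them to improve on the zero estimate, and this exponent is
sharp.

The closest earlier results come from numerical linear algebra. Adaptive
matrix--vector lower bounds are known for eigenvectors and linear systems
\cite{SER,BHSW,DEM,DMMM}, and we borrow from \cite{BHSW} the idea of using the
smallest singular values of a Gaussian matrix. An exponent $1/3$ was shown to be
optimal for minimizing quadratics with a trace constraint in \cite{Liu}.
Advantages of stochastic solvers over Krylov methods are studied in \cite{DLNR}.
These results do not bound the estimation error in \eqref{model}. Here the
signal is independent of the matrix, the ill-conditioned directions carry a
vanishing fraction of it, and a non-linear estimator need not solve any linear
system. Our main contribution is the lower bound, which deals with these three
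points. The upper bounds combine state evolution with classical linear solvers.

\section{The algorithms and their cost}

We write AMP as
\begin{equation}\label{amp}
z^j=y-Fa^j+b_jz^{j-1},\qquad a^{j+1}=f_j\big(a^j+F^\top z^j/\alpha\big),
\qquad a^0=0,\quad z^{-1}=0,
\end{equation}
with $f_j$ acting entrywise. Let ${\rm mmse}(\Sigma^2)$ be the least mean
squared error for estimating $S\sim P$ from $S+\cN(0,\Sigma^2)$. The Bayesian
state evolution is
\begin{equation}
E_0=\rho,\qquad E_{j+1}={\rm mmse}\big((\Delta+E_j)/\alpha\big).
\end{equation}
It satisfies $E_1<\rho$ and decreases to a limit $E_{\rm AMP}$. Write
${\rm MSE}(a)=|a-s|^2/N$.

We use the following consequence of \cite[Thm.~1]{BM}. For any $d$ and
$\epsilon>0$ there are odd Lipschitz $f_j$ and constants $b_j$ such that, when
$L=0$, ${\rm MSE}(a^d)$ converges in probability to a limit at most
$E_d+\epsilon/2$. To obtain it, take smooth odd approximations of the posterior
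means and replace the empirical Onsager coefficients by their limits. The latter
changes the iterates by $o(\sqrt N)$.

A \emph{parallel algorithm with $q$ products} receives $y$ and accesses $F$ only
by asking for $q$ vectors of the form $Fx$ or $F^\top g$. It may be adaptive and
randomized, the answers are exact, and all other computation is free. This
covers \eqref{amp} with any damping, memory, mean removal or parameter learning,
and methods whose linear solves are done by such products. Products with the
matrix of squared entries are not included; as usual for fast operators, we
think of $F_{\mu i}^2$ as replaced by $1/N$.

A \emph{sweep} consists of $N$ updates. Each reads one uniformly random column
of $F$ and takes $O(M)$ operations. A sweep thus costs as much as a constant
number of dense products.

\begin{theorem}\label{lower}
Let $\gamma=N^\theta$ with $1/4<\theta<1/2$, and let $0<\beta<(4\theta-1)/3$.
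There are laws for $L$ on $\cL(\gamma)$ such that, for every sequence of
parallel algorithms with at most $N^\beta$ products and every $\epsilon>0$, the
output $a$ satisfies
\[
\PP\big({\rm MSE}(a)\le\rho-\epsilon\big)\longrightarrow0 .
\]
The algorithms may depend on these laws.
\end{theorem}

\begin{theorem}\label{upper}
Fix $d\ge1$ and $\epsilon>0$, and let $\gamma=o(\sqrt N)$. Each of the following
budgets suffices for an algorithm that, for large $N$ and every
$L\in\cL(\gamma)$, achieves ${\rm MSE}\le E_d+\epsilon$ with probability at
least $1-\epsilon$:
\begin{enumerate}
\item[(a)] $O(1)$ sweeps;
\item[(b)] $O(1+\gamma^{2/3})$ products;
\item[(c)] if $\gamma=N^\theta$ with $0\le\theta<1/2$, then $N^\beta$ products
for any positive
$\beta>\frac13\big(2\theta-\frac{1-2\theta}{2d-1}\big)$.
\end{enumerate}
The implied constants depend only on $d,\epsilon,P,\alpha,\Delta$.
\end{theorem}

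For $d=1$ the exponent in (c) is $(4\theta-1)/3$, as in Theorem~\ref{lower}. In
the range of that theorem, non-trivial estimation therefore costs
$(\gamma^4/N)^{1/3}$ products, up to a factor $N^{o(1)}$. Taking $\theta$ close
to $1/2$ in Theorem~\ref{lower} and $d$ large in Theorem~\ref{upper} gives a
sharp transition.

\begin{corollary}
Let $\gamma=\sqrt N/\log N$ and $\epsilon>0$. If $\beta<1/3$, there is a law on
$\cL(\gamma)$ under which every parallel algorithm with $N^\beta$ products has
${\rm MSE}>\rho-\epsilon$ with probability tending to one. If $\beta>1/3$, then
$N^\beta$ products achieve ${\rm MSE}\le E_{\rm AMP}+\epsilon$ with probability
at least $1-\epsilon$, for large $N$ and all $L\in\cL(\gamma)$. So do $O(1)$
sweeps.
\end{corollary}

The idea behind Theorem~\ref{lower} is to give $L$ two groups of squared
singular values. The first has about $m$ values of order $\tau$. It adds to
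$F^\top y$ a term of squared norm about $\tau^2m$, which drowns the signal when
$\tau^2m\gg N$. A polynomial filter of low degree could remove this term. The
second group, with values of order $\tau i^2$ for $i\le k$, is amplified by such
filters and takes about $k$ products to control. The size of the means allows
$\tau(m+k^3)\approx\gamma^2$, so $m=k^3$ leads to $k^3\ll\gamma^4/N$.
Sections~\ref{sec:lin}--\ref{sec:info} turn this into a proof for all
algorithms.

Below, $c$ and $K$ are positive constants that do not depend on $N$ and may
change from line to line. \emph{Overwhelming probability} means at least
$1-e^{-N^c}$ for large $N$, and $\Pi_V$ is the orthogonal projection on $V$. We
often use the standard conditioning fact \cite{BM,SER}: after adaptive products
with an iid Gaussian matrix and its transpose, the block orthogonal to the
queries on both sides is still iid Gaussian.

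\section{A hard linear system}\label{sec:lin}

We first show that approximate null vectors are hard to find. This is in the
spirit of \cite{BHSW,DMMM}. We need an exponentially small probability, because
we shall change measure afterwards.

\begin{lemma}\label{null}
Let $Y$ be an $(n-1)\times n$ standard Gaussian matrix, and let $p,r$ be
positive integers with $pr^2\le n$. An algorithm using $p$ products with $Y$ and
$Y^\top$ outputs $x$ with $|Yx|<|x|/\sqrt n$ with probability at most
$K\sqrt n\,e^{-r}$, where $K$ is absolute.
\end{lemma}

\begin{IEEEproof}
We may assume that $r$ exceeds a large constant, that $x$ is queried at the end,
and that the queries on each side are orthonormalized. Let $V\subset\R^n$ be the
span of the queries to $Y$ and the answers from $Y^\top$ so far, with its
Gram--Schmidt basis.

The component of a new answer $Y^\top g$ orthogonal to $V$ has a uniform
direction, independent of everything else. The algorithm can draw this direction
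itself. It then needs only the answers from $Y$ and, for each answer from
$Y^\top$, its coordinates in $V$ and the length of its new component. These
reduced data and the algorithm's own randomness determine $|x|$ and $|Yx|$. The
conditional laws of the data depend on the number of columns only through the
squared lengths, which are $\chi^2_\nu$ with $\nu=n-\dim V$.

Run the same strategy on the reduced data of an $(n-1)\times(n-r)$ Gaussian
matrix $Y'$. This replaces $\chi^2_\nu$ by $\chi^2_{\nu-r}$. Under the second
law, each factor of the likelihood ratio has conditional second moment
\[
\frac{\Gamma(\frac{\nu+r}2)\,\Gamma(\frac{\nu-r}2)}{\Gamma(\frac\nu2)^2}
\le e^{Kr^2/n},
\]
since $\nu-r\ge n/2$. The full likelihood ratio thus has bounded second moment.

If $|Y'x|<|x|/\sqrt n$, then the column of $Y'$ indexed by the largest
coordinate of $x$ in absolute value is within distance $1$ of the span of the
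others. This has probability at most
$n\,\PP(\chi_r^2\le1)\le n(e/r)^{r/2}\le ne^{-2r}$. The Cauchy--Schwarz
inequality finishes the proof.
\end{IEEEproof}

Now fix $\theta,\beta$ as in Theorem~\ref{lower}, choose
$\kappa\in(\beta,(4\theta-1)/3)$, and put
\[
k=\lceil N^\kappa\rceil,\quad m=k^3,\quad
r=\lfloor N^{(\kappa-\beta)/3}\rfloor,\quad
J=\Big\lceil\frac1{\kappa-\beta}\Big\rceil,\quad
\eta=\frac{4\theta-1-3\kappa}4,\quad \tau=\frac{N^{2\theta-\eta}}m .
\]
Then $0<\eta<1/4$, $m=o(N)$, $\tau\to\infty$, and
\begin{equation}\label{scales}
N^\beta r^2=o(k),\qquad m^{1/(4J+2)}\log N=o(r),\qquad
\tau m=o(N^{1-\eta}),\qquad \tau\sqrt m\asymp N^{1/2+\eta}.
\end{equation}

Let $A$ be $k\times k$ with iid $\cN(0,k)$ entries, and let
$\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $A^\top A$. For $i\le k/2$
one has $ci^2\le\lambda_i\le Ki^2$ with probability at least $1-Ke^{-ci^2}$
\cite{Szarek}. Also $\PP(\lambda_1\le u^2)\le Ku$ \cite{Edelman}, and
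$\lambda_k\le9k^2$ with probability tending to one. Take a union bound over $i$
larger than a constant and use monotonicity in $i$. This gives absolute
constants $c_0,K_0$ such that
\begin{equation}\label{edge}
c_0i^2\le\lambda_i\le K_0i^2\qquad(1\le i\le k)
\end{equation}
with probability at least $1/2$.

Choose constant indices $i_0<\dots<i_J$, called \emph{marked}, with
$c_0i_{j+1}^2\ge2K_0i_j^2$. Under \eqref{edge}, consecutive marked eigenvalues
differ by a factor of at least two. By the pigeonhole principle there are
deterministic $\ell_0,\dots,\ell_J\ge0$ such that the event
\[
\Omega=\{\text{\eqref{edge} holds, and }|\lambda_{i_j}-\ell_j|\le N^{-21}
\text{ for all }j\}
\]
has probability at least $N^{-K}$.

Define a law $\PP_1$ for a pair $(A,\omega)$ as follows. The matrix $A$ is
conditioned on $\Omega$. In an orthonormal eigenbasis of $A^\top A$, the
coordinates of $\omega\in\R^k$ are independent. The marked ones are $\chi_m$
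variables with uniform signs, and the others are $\cN(0,1)$.

\begin{lemma}\label{system}
There is $c_1>0$ such that, under $\PP_1$, the output $x$ of any algorithm that
is given $A\omega$ and uses $O(N^\beta)$ products with $A$ and $A^\top$
satisfies
\[
|A^\top A(x-\omega)|>c_1\sqrt m
\]
with overwhelming probability.
\end{lemma}

\begin{IEEEproof}
\emph{A reference law.} Under $\PP_0$, let $A$ be unconditioned and put
$\omega=w+x^*$. Given $A$, the vectors $w\sim\cN(0,I)$ and
$x^*\sim\cN(0,m(A^\top A)^{-2J-1})$ are independent. The conditional density of
$u=Ax^*$ is proportional to
\begin{equation}\label{tilt}
|\det A|^{2J}\exp\big(-|(AA^\top)^Ju|^2/(2m)\big).
\end{equation}
Set $\cK_j={\rm span}\{(AA^\top)^iu:0\le i\le j\}$ and $\cR=A^\top\cK_{J-1}$.
Then $A\cR\subset\cK_J$ and $A\cR^\perp\subset\cK_{J-1}^\perp$.

Condition on $w$, on $u$, and on the $2J$ vectors
$A^\top u,AA^\top u,\dots,(AA^\top)^Ju$. The only unknown block is
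$A':\cR^\perp\to\cK_{J-1}^\perp$, which is square of size $n=k-J$. The
exponential in \eqref{tilt} is now known, and $|\det A|$ is a known multiple of
$|\det A'|$. Hence $A'$ has a density proportional to $|\det A'|^{2J}$ relative
to the iid Gaussian law. Up to scale, the absolute value of a Gaussian
determinant is a product of independent $\chi_1,\dots,\chi_n$. So this density
has second moment
\[
\prod_{\nu=1}^n\frac{\E\chi_\nu^{4J}}{(\E\chi_\nu^{2J})^2}
\le\prod_{\nu=1}^n(1+2J/\nu)^J\le(en)^{2J^2}.
\]

Under the iid law, reveal also the row of $A'$ in the direction
$\cK_J\cap\cK_{J-1}^\perp$. What remains is an $(n-1)\times n$ Gaussian block
from $\cR^\perp$ to $\cK_J^\perp$, with entries of variance $k\ge n$. Each
product with $A$ or $A^\top$ can be simulated by one product with this block,
and so can the input $A\omega=u+Aw$. By Lemma~\ref{null}, \eqref{scales} and
Cauchy--Schwarz, the event
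\begin{equation}\label{rare}
|\Pi_{\cK_J^\perp}A(x-w)|<|\Pi_{\cR^\perp}(x-w)|
\end{equation}
has $\PP_0$-probability at most $N^Ke^{-r/2}$.

\emph{Change of measure.} Extend $\PP_1$ by drawing $(w,x^*)$ given $(A,\omega)$
as under $\PP_0$. Under $\PP_0$ the coordinate $\omega_i$ has variance
$1+\sigma_i$, where $\sigma_i=m\lambda_i^{-2J-1}$. On $\Omega$, we have
$\sigma_i\asymp m$ for marked $i$.

With overwhelming $\PP_1$-probability, $m/2\le\omega_i^2\le2m$ for all marked
$i$. On this event the density ratio of each coordinate is at most
$\sqrt{1+\sigma_i}$, with an extra constant factor for the marked ones, because
the $\chi_m$ density is bounded. By \eqref{edge} and \eqref{scales},
\[
\frac{d\PP_1}{d\PP_0}\le N^K\prod_i(1+Kmi^{-4J-2})^{1/2}
\le\exp\big(Km^{1/(4J+2)}\log N\big)=e^{o(r)} .
\]
So \eqref{rare} fails with overwhelming $\PP_1$-probability.

\emph{Conclusion.} Given $(A,\omega)$, the coordinate $w_i$ is Gaussian with
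mean $\omega_i/(1+\sigma_i)$ and variance at most one. With overwhelming
probability, therefore, $|x_i^*|\ge\sqrt m/2$ for all marked $i$.

Every element of $x^*+\cR$ has the form $\pi(A^\top A)x^*$, for a polynomial
$\pi$ of degree at most $J$ with $\pi(0)=1$. The Lagrange weights that express
$\pi(0)$ through the values at the $J+1$ marked eigenvalues are at most $2^J$ in
absolute value. One of these values is thus at least $2^{-J}/(J+1)$ in absolute
value, and
\[
|\Pi_{\cR^\perp}x^*|\ge c\sqrt m .
\]

Put $e=x-\omega$, so that $x-w=x^*+e$. Suppose that $|A^\top Ae|\le c_1\sqrt m$.
Since $\lambda_1\ge c_0$, a small enough $c_1$ gives
$|e|+|Ae|<|\Pi_{\cR^\perp}x^*|$. As $Ax^*\in\cK_J$,
\[
|\Pi_{\cK_J^\perp}A(x-w)|\le|Ae|<|\Pi_{\cR^\perp}x^*|-|e|
\le|\Pi_{\cR^\perp}(x-w)|.
\]
This is the event \eqref{rare}, which we have excluded.
\end{IEEEproof}

\section{Matrices with hidden means}\label{sec:means}

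Let $A$ be conditioned on $\Omega$, and define the $M\times M$ matrices
\begin{equation}
\Lambda=\tau\big(AA^\top\oplus\lambda_{i_0}I_{m-1}\oplus\dots\oplus
\lambda_{i_J}I_{m-1}\oplus0\big),\qquad C=I+O\Lambda O^\top+\Xi .
\end{equation}
Here $O$ is an independent Haar orthogonal matrix. The independent smoothing
term is $\Xi=N^{-10}(I+Z/N)$, where $Z$ is a GOE matrix with unit off-diagonal
variance. On the exponentially unlikely event $\|Z\|>N$ we set $\Xi=0$. Thus
$0\preceq\Xi\preceq2N^{-10}I$. The means are
\begin{equation}\label{means}
L=(C-I)^{1/2}G',
\end{equation}
with $G'$ an independent copy of $G$.

We have ${\rm tr}\,\Lambda\le K\tau m=KN^{2\theta-\eta}$. With probability
tending to one, all entries of $O$ are at most $K\sqrt{(\log N)/N}$ in absolute
value. The diagonal entries of $C-I$ are then at most
$KN^{2\theta-\eta-1}\log N$. A Gaussian tail bound gives
\[
\max_{\mu,i}|L_{\mu i}|\le KN^{\theta-1-\eta/2}\log N\le\gamma/N
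\]
with probability tending to one. Conditioning on $L\in\cL(\gamma)$ changes
probabilities by $o(1)$, so it suffices to prove Theorem~\ref{lower} for
\eqref{means}.

Given $C$, the columns of $\sqrt NF$ are iid $\cN(0,C)$. This suggests the
following game. A randomized \emph{player}, who does not know $C$, makes
$O(N^\beta)$ adaptive moves. A move either draws a new independent sample from
$\cN(0,C)$, or queries a vector $g$ and receives $Cg$. The first move draws a
sample $z_0$. If $Q$ is the span of all the queries, the score is
\[
\cS=\max_{g\in Q,\ g^\top Cg\le1}(g\cdot z_0)^2 .
\]
The single query $g=C^{-1}z_0$ would score about $M$. The next lemma says that
no player comes close.

\begin{lemma}\label{game}
For large $N$, every player has $\E\cS\le2N^{1-\eta}$.
\end{lemma}

\begin{IEEEproof}
Since $\cS\le z_0^\top C^{-1}z_0\sim\chi^2_M$, it suffices by Cauchy--Schwarz to
show that $\PP(\cS>N^{1-\eta})\le N^{-2}$.

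\emph{Moving the sample into the first block.} Write $z_0=Oh+\cN(0,I+\Xi)$ with
$h\sim\cN(0,\Lambda)$. Each marked eigenvalue gives an eigenspace of $\Lambda$
of dimension $m$, which meets the first block in a line. Rotate within this
eigenspace so that the component of $h$ lies on that line, with a uniform sign.
The rotation commutes with $\Lambda$ and can be absorbed into $O$, which remains
Haar and independent. We may therefore assume that
\[
h=\sqrt\tau A\omega\oplus0,\qquad(A,\omega)\sim\PP_1 .
\]

\emph{Removing the dependence on the exact eigenvalues.} Let $\Lambda_0$ be
$\Lambda$ with each block $\lambda_{i_j}I_{m-1}$ replaced by $\ell_jI_{m-1}$,
and let $C_0=I+O\Lambda_0O^\top$. Then $\|\Lambda-\Lambda_0\|_F\le N^{-20}$.

Condition on $(A,\omega,O)$ and make two changes. First take $z_0=Oh+\cN(0,I)$,
and draw the other samples from $\cN(0,C_0)$. Each covariance is at least $I$
and moves by $O(N^{-9.5})$ in Frobenius norm. Next replace $C$ by $C_0+\Xi$ in
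the queries and the score. Apart from the truncation, this shifts a Gaussian
matrix with entries of standard deviation of order $N^{-11}$ by at most
$N^{-20}$ in Frobenius norm. Together the changes cost at most $N^{-8}$ in total
variation.

The player can now draw $\Xi$ itself, and using $C_0$ in the score can only
increase it. It thus suffices to treat the game with $C_0$.

\emph{Simulation.} An algorithm as in Lemma~\ref{system} can run this game in
the frame of $O$, where $C_0=I+\Lambda_0$, by revealing $O$ only as needed.
Given the past, $O$ is still Haar between the orthogonal complements of the
vectors exchanged so far. A new direction in an answer or a sample is shown to
the player as a uniform new direction. A new direction in a query is
represented, in the frame of $O$, by the normalized projection of a new standard
Gaussian vector on the complement.

In this frame $z_0=h+u_0$, and the other samples are $u_j+h_j$. Here the $u_j$
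are standard Gaussian and $h_j\sim\cN(0,\Lambda_0)$. The first block of $h_j$ is
generated by one product with $A$. Each query to $C_0$ takes two products.

Collect the $u_j$ and the Gaussian vectors used for new directions as the
columns of an $M\times p$ matrix $U$, drawn in advance, with $p\asymp N^\beta$.
By induction, every exchanged vector, and hence every $g\in Q$, has a
decomposition
\begin{equation}\label{decomp}
g=\phi_0h+U\phi+g' .
\end{equation}
Here $\phi_0$ is the coefficient of $u_0$ in $\phi\in\R^p$. The vector $g'$
vanishes on the zero block of $\Lambda_0$, and its first block is
$\sqrt\tau Ax'$. The simulating algorithm knows $\phi$ and $x'$. Indeed, the
samples and the columns of $U$ have this form, and multiplication by
$I+\Lambda_0$ changes only $g'$.

\emph{A high score solves the linear system.} Let the superscripts $A$ and $0$
denote restriction to the first block and to the zero block. The latter has
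dimension $M-o(M)$. Standard Gaussian bounds and \eqref{edge} give, with
overwhelming probability and for all $\phi$,
\begin{gather*}
|U^0\phi|\ge\tfrac12\sqrt M|\phi|,\qquad\|U^A\|\le K\sqrt k,\qquad
|z_0|^2-|z_0^0|^2\le K\tau m,\\
|u_0^0\cdot U^0\phi|\le2M|\phi_0|+K\sqrt{Mp}\,|\phi| .
\end{gather*}

The simulating algorithm can compute a maximizer $g$ of the score, together with
\eqref{decomp}. It satisfies $|g|\le1$ and $\sqrt\tau|A^\top g^A|\le1$. Since
$g^0=U^0\phi$, we get $|\phi|\le2/\sqrt M$ and
\[
|g\cdot z_0|\le2M|\phi_0|+K\sqrt p+K\sqrt{\tau m}.
\]
The last two terms are $o(N^{(1-\eta)/2})$. So $\cS>N^{1-\eta}$ forces
$|\phi_0|\ge cN^{-(1+\eta)/2}$.

On the other hand,
\[
\sqrt\tau A^\top g^A=\tau A^\top A(\phi_0\omega+x')+\sqrt\tau A^\top U^A\phi .
\]
The last term has norm at most $K\sqrt{\tau k^3/M}\le1$. Thus $x=-x'/\phi_0$
satisfies, by \eqref{scales},
\[
|A^\top A(x-\omega)|\le\frac2{\tau|\phi_0|}\le KN^{-\eta/2}\sqrt m .
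\]
Lemma~\ref{system} excludes this with overwhelming probability.
\end{IEEEproof}

We also need the bound for adaptively chosen combinations of samples.

\begin{lemma}\label{mart}
Suppose a player draws $z_0$ and then, in each round $j=1,\dots,q=O(N^\beta)$,
draws $z_j$ and makes one query. Let $g_1,\dots,g_q$ be the queries after
Gram--Schmidt orthonormalization for the inner product $g^\top Cg'$. Suppose the
player chooses a number $\psi_j$ before drawing $z_j$, with
$\sum_{j\ge0}\psi_j^2\le1$. Then
\[
\E\sum_{j=1}^q\Big(g_j\cdot\sum_{i=0}^j\psi_iz_i\Big)^2\le2N^{1-\eta}.
\]
\end{lemma}

\begin{IEEEproof}
We construct a second player, who first draws a sample $\bar z_0$ and then runs
the given one. Put $\mu_j=(1-\sum_{i<j}\psi_i^2)^{1/2}$. To supply $z_j$, it
draws a new sample $z_j'$ and sets
\[
z_j=\frac{\psi_j\bar z_j+\mu_{j+1}z_j'}{\mu_j},\qquad
\bar z_{j+1}=\frac{\mu_{j+1}\bar z_j-\psi_jz_j'}{\mu_j}.
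\]
If $\mu_j=0$, it sets $z_j=z_j'$ and $\bar z_{j+1}=\bar z_j$.

These are orthogonal transformations of independent Gaussian pairs. By
induction, the $z_j$ have the correct law, and $\bar z_{j+1}$ is $\cN(0,C)$
given $C$ and the first player's history through round $j$. Moreover
\[
\bar z_0=\sum_{i\le j}\psi_iz_i+\mu_{j+1}\bar z_{j+1}.
\]
So $g_j\cdot\sum_{i\le j}\psi_iz_i$ is a conditional expectation of
$g_j\cdot\bar z_0$. The sum $\sum_j(g_j\cdot\bar z_0)^2$ is the second player's
score. Jensen's inequality and Lemma~\ref{game} give the claim.
\end{IEEEproof}

\section{Failure of parallel updates}\label{sec:info}

We now prove Theorem~\ref{lower} by showing that the algorithm gathers $o(N)$
information about the signal.

\paragraph{Two small changes to the model}
Condition the prior on $|s_i|\le\sqrt N$. The entries remain iid, centered and
uniformly sub-Gaussian. Next append to $\sqrt NF$ one more independent
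$\cN(0,C)$ column, which the algorithm cannot query, and call the resulting
matrix $X$. Set $s_0=(s,1)\in\R^{N+1}$ and take $y=Xs_0/\sqrt N+\xi$. This
changes the noise covariance from $\Delta I$ to $\Delta I+C/N$. Since
$\|C\|_F\le K(\sqrt N+\tau m)=o(N)$, both changes cost $o(1)$ in total
variation. In this section the symbols $s_j$ denote vectors in $\R^{N+1}$.

Consider an observer who knows $C$, $\xi$, $Xs_0$, the algorithm's random seed
and all the answers. Call these data $\cT$. They determine the output.

By adding dummy queries, we may assume that there are $q=\lceil N^\beta\rceil$
rounds, each consisting of a product $Fx_j$ followed by a product $F^\top g_j$.
Redundant queries can be replaced by new ones. The observer can orthonormalize,
so we take the $x_j\in\R^N\times\{0\}$ orthonormal and the $e_j=C^{1/2}g_j$
orthonormal. Let $W=C^{-1/2}X$, a standard Gaussian matrix, and put
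\[
s_j=s_0-\sum_{i=1}^j(s_0\cdot x_i)x_i,\qquad v_j=|s_j|^2\in[1,N^2+1],\qquad
\zeta_j=Ws_j .
\]

\paragraph{The information in the answers}
Given the signal and the past, the unqueried block of $W$ is standard Gaussian,
conditioned on its product with the unqueried part of $s_0$. The new
observations therefore have the following conditional laws.
\begin{enumerate}
\item[(i)] Initially, $\zeta_0\sim\cN(0,v_0I)$.
\item[(ii)] If $\Pi$ projects orthogonally to $e_1,\dots,e_{j-1}$, then
\[
\Pi Wx_j\sim\cN\Big(\frac{s_0\cdot x_j}{v_{j-1}}\Pi\zeta_{j-1},\
\frac{v_j}{v_{j-1}}\Pi\Big).
\]
\item[(iii)] Let $s_j'$ consist of the first $N$ coordinates of $s_j$, so that
$|s_j'|^2=v_j-1$. On the orthogonal complement of $x_1,\dots,x_j$ in $\R^N$, the
component of $W^\top e_j$ has law
\[
\cN\Big(\frac{e_j\cdot\zeta_j}{v_j}s_j',\ I-\frac{s_j's_j'^\top}{v_j}\Big).
\]
\end{enumerate}
The covariance in (iii) has one eigenvalue $1/v_j$, and the others equal one.
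The Kullback--Leibler divergence of this law from the standard Gaussian is thus
at most
\[
\frac{(e_j\cdot\zeta_j)^2}{2v_j}+\frac12\log v_j .
\]

Given the past, the laws (i) and (ii) depend on the signal only through
$\vartheta=(v_0,s_0\cdot x_1,\dots,s_0\cdot x_q)$. This parameter lies in the
convex set $\{1+\sum_{j\ge1}\vartheta_j^2\le\vartheta_0\le N^2+1\}$. On that
set, the gradient in $\vartheta$ of the total log-density of (i) and (ii) is at
most $N^K(1+|\zeta_0|^2+\sum_j|Wx_j|^2)$. The expectation of this bound is
polynomial in $N$. Hence the set has a net of $N^{Kq}$ points such that rounding
$\vartheta$ to the net changes that log-density by at most one in expectation.

For a net point $\bar\vartheta$, let $\mathbb Q_{\bar\vartheta}$ be the law of
$\cT$ obtained by using $\bar\vartheta$ in (i) and (ii), and the standard
Gaussian in (iii). Let $\mathbb Q$ be the uniform mixture of these laws. It does
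not depend on $s$, and $\mathbb Q\ge N^{-Kq}\mathbb Q_{\bar\vartheta}$ for every
$\bar\vartheta$. Apply this pointwise with the rounded value of $\vartheta$, and
note that $e_j\cdot\zeta_j=g_j\cdot Xs_j$. This gives
\begin{equation}\label{info}
I(s;\cT)\le\E\log\frac{d\PP_{\cT|s}}{d\mathbb Q}
\le Kq\log N+\frac12\,\E\sum_{j=1}^q\frac{(g_j\cdot Xs_j)^2}{v_j}.
\end{equation}

\paragraph{Reduction to the game}
A player can simulate the whole experiment, drawing $s$ and $\xi$ itself. Let
$\tilde x_0,\tilde x_1,\dots$ be the Gram--Schmidt orthonormalization of
$s_0,x_1,\dots$. To generate $X\tilde x_j$, the player draws a sample $z_j$ and
sets
\begin{equation}\label{lazy}
X\tilde x_j=z_j+\sum_{1\le i<j}
\big((X^\top g_i)\cdot\tilde x_j-g_i\cdot z_j\big)\,Cg_i .
\end{equation}
For a product with $F^\top$, one query to $C$ gives $g_j$ and $Cg_j$. The
component of $X^\top g_j$ along $\tilde x_0,\dots,\tilde x_j$ is already known,
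and the player draws the rest as a standard Gaussian. These are exactly the
conditional laws of the products with $X$ given $C$ and the past.

The vector $s_j/v_j$ lies in ${\rm span}(s_0,x_1,\dots,x_j)$, has inner product
one with $s_0$, and is orthogonal to $x_1,\dots,x_j$. Hence
$s_j/v_j-s_{j-1}/v_{j-1}$ is a multiple of $\tilde x_j$, and
\[
\frac{s_j}{v_j}=\sum_{i=0}^j\psi_i\tilde x_i,\qquad
\sum_{i=0}^j\psi_i^2=\frac1{v_j},
\]
where $\psi_i$ is known before $z_i$ is drawn. Since $g_j^\top Cg_i=0$ for
$i<j$, equation \eqref{lazy} gives
\[
\frac{(g_j\cdot Xs_j)^2}{v_j}=v_j\Big(g_j\cdot\sum_{i=0}^j\psi_iz_i\Big)^2 .
\]

For each $V=1,2,4,\dots$, apply Lemma~\ref{mart} to the coefficients
$\sqrt V\psi_i\mathbf 1\{v_i\ge V\}$. Their squares sum to at most one, because
$v_i$ is non-increasing. The rounds with $V\le v_j<2V$ therefore contribute at
most $4N^{1-\eta}$ to the expected sum in \eqref{info}. There are $O(\log N)$
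relevant values of $V$, so
\begin{equation}
I(s;\cT)\le KN^{1-\eta}\log N .
\end{equation}

\paragraph{From information to error}
Let $u$ be a unit vector, determined by $\cT$, whose span contains the output
$a$. If $s$ were independent of $\cT$, sub-Gaussianity would give
$\E e^{c(u\cdot s)^2}\le2$. The Donsker--Varadhan inequality thus yields
\[
c\,\E(u\cdot s)^2\le I(s;\cT)+\log2=o(N).
\]
Finally, $|a-s|^2\ge|s|^2-(u\cdot s)^2$, and $|s|^2/N\to\rho$ in probability.
This proves Theorem~\ref{lower}.\hfill$\blacksquare$

\section{Filtering the instability}

All three parts of Theorem~\ref{upper} use the same iteration. For $t\ge1$ we
replace $F$ in \eqref{amp} by
\[
F_t=F(I+F^\top F/t)^{-1},\qquad\|F_t\|\le\sqrt t/2 .
\]
This suppresses the large singular values and, for large $t$, hardly changes the
bounded ones.

\begin{lemma}\label{filter}
Let $a^d$ be the output of \eqref{amp} with $F_t$ in place of $F$, when each
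product with a vector $u$ is computed with error at most $\delta|u|$, where
$\delta\le1$. Let $\bar a^d$ be the output of ordinary AMP for $L=0$ and the
same $G,s,\xi$. For large $N$ and each $L\in\cL(\gamma)$, with probability at
least $1-\epsilon/2$,
\begin{equation}\label{track}
|a^d-\bar a^d|\le K\Big(\frac{\sqrt N}t+t^{d-1/2}(\gamma+\delta\sqrt N)\Big).
\end{equation}
The constant $K$ does not depend on $L,t,\delta$.
\end{lemma}

\begin{IEEEproof}
Consider an intermediate run, with matrix $G_t$, data $Gs+\xi$ and exact
products. Work on the event that $\|G\|\le K$ and $|s|+|\xi|\le K\sqrt N$. Its
iterates then have norm at most $K\sqrt N$. Since $\|G_t-G\|\le\|G\|^3/t$, its
output is within $K\sqrt N/t$ of $\bar a^d$.

Signed permutations of the rows and columns of $G$, applied also to $\xi$ and
$s$, preserve the law and this event. As the $f_j$ are odd, they act in the same
way on the intermediate iterates. Any such equivariant vector $u\in\R^N$,
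restricted to the event, has $\E uu^\top$ proportional to the identity. If
$|u|\le K\sqrt N$, then
\begin{equation}\label{iso}
\E|Lu|^2\le K\|L\|_F^2\le K\gamma^2 .
\end{equation}
The same holds for $L^\top$ and equivariant vectors in $\R^M$.

Multiplying out gives the identity
\[
F_t-G_t=(I+FF^\top/t)^{-1}L\,(I+G^\top G/t)^{-1}-F_tL^\top G_t/t .
\]
If $u$ is equivariant, so are $(I+G^\top G/t)^{-1}u$ and $G_tu$. By \eqref{iso}
and Markov's inequality, we may therefore assume that $|Ls|\le K\gamma$ and that
$|(F_t-G_t)u|\le K\gamma$ for each intermediate iterate $u\in\R^N$. The same
argument applies to the transposes.

The two runs start with data differing by at most $K\gamma$. Each of the $2d-1$
non-trivial products multiplies their discrepancy by at most $K\sqrt t$ and adds
at most $K(\gamma+\delta\sqrt N)$. This proves \eqref{track}.
\end{IEEEproof}

The filtered products are obtained by minimizing
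\begin{equation}\label{ridge}
|x-u|^2+|Fx-w|^2/t
\end{equation}
over $x$. For $w=0$ the minimizer satisfies $Fx=F_tu$. For $u=0$ and $w=tz$ it
equals $F_t^\top z$. Put $T=I+F^\top F/t$ and $|x|_T^2=x^\top Tx$. In both cases
it suffices to start from $x=0$ and reduce the $T$-norm of the error by the
factor $\delta/\sqrt t$.

For parallel algorithms we use conjugate gradients. Let $\lambda$ be the
$(\ell+1)$-th largest eigenvalue of $T$. Weyl's inequality gives
\[
\lambda\le1+\big(\|G\|+\|L\|_F/\sqrt\ell\big)^2/t .
\]
Multiply a Chebyshev polynomial on $[1,\lambda]$ by the polynomial that vanishes
at the top $\ell$ eigenvalues and equals one at zero. This shows that $\ell+n$
steps reduce the error by a factor $2e^{-2n/\sqrt\lambda}$ \cite{AL}. With
$\ell=1+\lfloor(\gamma^2/t)^{1/3}\rfloor$, each filtered product thus costs
\[
O\big((1+(\gamma^2/t)^{1/3})\log(2t/\delta)\big)
\]
products with $F$ and $F^\top$.

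For part (b), take $t$ to be a large constant and then $\delta$ a small one.
Since $\gamma=o(\sqrt N)$, the right side of \eqref{track} is an arbitrarily
small multiple of $\sqrt N$. For part (c), take
\[
t=(N/\gamma^2)^{1/(2d-1)}/\log N,\qquad\delta=1/N .
\]
The right side of \eqref{track} is then $o(\sqrt N)$, and the cost has the
stated exponent.

\section{The sequential update}

For part (a), keep the constants $t,\delta$ of part (b) and minimize
\eqref{ridge} by random sequential updates. Choose $i$ uniformly and, with $F_i$
the $i$-th column, set
\[
x_i\leftarrow x_i-\frac{x_i-u_i+F_i\cdot(Fx-w)/t}{1+|F_i|^2/t}.
\]
If $Fx$ is kept in memory, an update takes $O(M)$ operations.

The analysis is that of \cite{LL}. If $e$ is the current error, the update
lowers $|e|_T^2$ by $(Te)_i^2/T_{ii}$. Because $T\succeq I$, the expected
decrease is at least
\[
\frac{|e|_T^2}{N\max_iT_{ii}} .
\]
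The columns of $L$ have norm at most $\gamma\sqrt M/N=o(1)$. Hence
$\max_iT_{ii}\le1+2\alpha$ with probability tending to one, however large
$\|L\|$ is. Each sweep then contracts the expected value of $|e|_T^2$ by a
constant factor.

By Markov's inequality, $O(\log(2dt/(\delta\epsilon)))$ sweeps for each filtered
product give the required accuracy in all of them, with probability at least
$1-\epsilon/4$. Lemma~\ref{filter} completes the proof of
Theorem~\ref{upper}.\hfill$\blacksquare$

\section{Conclusions}

For Gaussian matrices with small, unknown and entry-dependent means, sequential
access to the columns has a polynomial advantage over matrix--vector
multiplication. When the means are smaller than the standard deviation by a
logarithmic factor, a constant number of sweeps approaches the AMP error. The
best worst-case error of parallel algorithms remains trivial up to
$N^{1/3-o(1)}$ products, and drops to the AMP error or below at $N^{1/3+o(1)}$
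products. No choice of damping, memory or mean removal changes this exponent.

Two questions remain. For $\gamma=N^\theta$ with fixed $\theta<1/2$, we have
located the onset of non-trivial estimation, but we have not shown that the
larger budget $\gamma^{2/3}$ is necessary to reach $E_{\rm AMP}$. Also, our
sequential algorithm places the random updates inside a filtered AMP iteration.
We have not analyzed the sequential relaxed belief propagation of \cite{CZK} or
the swept AMP of \cite{SwAMP} on these matrices.

\end{document}
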